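# Links in place of labels: polynomial-time learning of network-based Bayes models with linear autoregressive or Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract** The network-based naive Bayes model combines conditionally independent predictors with a block model for the links, and it is fitted to a fully labeled network. We show that the links can replace the labels, even when the predictors are strongly dependent. The $K$ classes may be Gaussian, with different means and covariances and with polynomially bounded means, covariances and inverse covariances. Alternatively, they may be binary laws whose successive conditional probabilities, in a known order, are bounded linear combinations of known features. This includes Markov chains and ordered Bayesian networks of bounded in-degree. We prove that every such mixture can be learned in total variation from pairs of observations whose hidden labels have a well-conditioned positive definite dependence. The time is polynomial jointly in the dimension and in $K$, and no separation is required. A network supplies such pairs when its class proportions are bounded below and its link matrix is well conditioned, even at link probabilities of order $n^{-\gamma}$ with $\gamma<3/2$. If the class laws are also quantitatively linearly independent, the whole model is recovered without labels. Without links, both mixture problems have superpolynomial statistical query complexity.

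**Keywords** Bayesian network classifier, Gaussian mixture, social network data, unsupervised classification

**MSC(2020)** 62H30, 68Q32, 91D30

## 1 Introduction

A Bayes classifier models the predictors separately in each class and compares posterior probabilities. Naive Bayes, its tree-augmented and limited-dependence versions (see [12, 24]) and quadratic discriminant analysis all have this form. They are easy to fit when labels are available.

Without labels one must fit a mixture, and the known methods become very expensive as the number $K$ of classes grows. This is so for product laws (see [6, 11, 13]) and for Gaussian laws (see [21]). Both problems have superpolynomial statistical query lower bounds (see [6, 8]), and the Gaussian one is hard under lattice assumptions (see [4]). Running times polynomial in both $K$ and the dimension have been obtained for Gaussians with a common spherical covariance (see [7, 9, 18]).

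Social network data contain links as well as predictors. Huang et al. [16] proposed the network-based naive Bayes (NNB) model, in which these two sources are independent given the labels. They proved consistency for fixed $K$ when all training nodes are labeled. Their first question for future research was how to extend the idea to Bayes classifiers with dependent predictors. Their assumption is also the one behind co-training (see [3]), and it suggests a stronger question. Can the links do the work of the labels, at polynomial cost, for these richer classifiers?

Several earlier results bear on this question. Grouped observations can identify mixtures that single observations cannot (see [23, 26]), and correlated examples can avoid parity barriers (see [5]). Multi-view moment methods are efficient once features with linearly independent class means are given (see [2]). Contrastive learning produces useful features if its optimization problem can be solved (see [25]). The missing step is to find the features efficiently. To our knowledge, no method polynomial in both the dimension and $K$ was available for pairs from Markov chains, or from Gaussians with general covariances, without rank or separation conditions.

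We give such a method for the two families described in the abstract (Theorem 2.1). We then apply it to a single sparse network with a well-conditioned link matrix and no very small class (Theorem 2.2). Labels enter only through a sample whose size does not depend on the dimension. If the class laws are quantitatively linearly independent, no label is needed.

The method estimates a linear recursion by instrumental regression, as in spectral learning of hidden Markov models (see [14, 15]). Without a rank condition, errors in such recursions may grow exponentially. The papers [19, 20] control this growth by querying conditional distributions, which is not possible here. Our new step is to solve one least squares problem along each observation and to use its residuals as the next instruments. A determinant argument familiar from linear bandits (see [1]) then shows that the residuals become small.

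Section 2 presents the model, the procedure and the theorems. Section 3 treats two examples, and Section 4 lists open questions. The proofs are in the appendices.

## 2 Methodology

### 2.1 Network-based Bayes model

Let $(Y_i,X_i)$, $1\le i\le n$, be independent, with $\mathrm P(Y_i=k)=\alpha_k$ and $X_i\sim p_k$ given $Y_i=k$. Given all labels and predictors, the link indicators $a_{ij}$, $i\ne j$, are independent and
$$\mathrm P(a_{ij}=1\mid \mathbb Y,\mathbb X)=\pi_{Y_iY_j}.\tag{2.1}$$
We say that $i$ follows $j$ if $a_{ij}=1$. Write $\pi=\rho C$, where $\rho=\max_{k,l}\pi_{kl}$. The NNB model is the case where each $p_k$ is a product law. We allow either of the following families, in which $\Lambda\ge1$ and $\|\cdot\|$ is the Euclidean or operator norm.

**(L)** The predictor lies in $\{0,1\}^d$. There are known maps $G_t:\{0,1\}^{t-1}\to\mathbb R^m$ with $\|G_t\|\le1$, and unknown vectors with $\|\beta_{kt}\|\le\Lambda$, such that for every $k$, $t$ and $x$,
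$$p_k(x_t=1\mid x_{<t})=\langle\beta_{kt},G_t(x_{<t})\rangle\in[0,1].\tag{2.2}$$

**(G)** The predictor lies in $\mathbb R^d$ and $p_k=N(\mu_k,\Sigma_k)$, with $\|\mu_k\|\le\Lambda$ and $\Lambda^{-1}I\preceq\Sigma_k\preceq\Lambda I$. In this case we set $m=1$.

The network will be used through pairs of nodes, such as two followers of the same node. Abstractly, a *pair* $(X,X')$ has hidden labels $(Y,Y')$ with a symmetric joint probability matrix $N$. Given the labels, $X\sim p_Y$ and $X'\sim p_{Y'}$ are independent. Put
$$\omega_k=\mathrm P(Y=k)>0,\qquad p=\sum_k\omega_kp_k,\qquad Q=\big(N_{kl}/\sqrt{\omega_k\omega_l}\big)_{k,l}.$$
The matrix $Q$ is similar to the transition matrix from $Y$ to $Y'$, so $Q\preceq I$. We shall assume $Q\succeq\lambda I$ for some $\lambda>0$. For pairs from a common class, $\lambda=1$.

A *test* is a possibly randomized function of the predictor with values in $[-1,1]$. In formulas we identify it with its mean. A *pair query* returns $\mathrm E f(X)f'(X')$, up to a stated tolerance, for two tests evaluated with independent randomness.

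### 2.2 Fitting procedure

We describe the procedure under (L). Appendix D reduces (G) to this case. For a prefix $x$ of any length, and a test $f$ of such prefixes, define
$$\Phi(x)=Q^{1/2}\big(\sqrt{\omega_k}\,p_k(x)\big)_{k\le K},\qquad v(f)=\sum_xf(x)\Phi(x).$$
Let $\Phi_0=v(1)$ be the value of $\Phi$ at the empty prefix. Then
$$p(x)=\langle\Phi_0,\Phi(x)\rangle,\qquad \langle v(f),v(f')\rangle=\mathrm Ef(X)f'(X').\tag{2.3}$$
Thus pair queries reveal any finite list of vectors $v(f)$, approximately and up to a common orthogonal map.

Put $g_t(x_{\le t})=2^{-1/2}(1-x_t,\,(2x_t-1)G_t(x_{<t}))$. There are unknown matrices $B_t$ with
$$\Phi(x_{\le t})=B_te_t(x_{\le t}),\qquad e_t(x_{\le t})=g_t(x_{\le t})\otimes\Phi(x_{<t}).\tag{2.4}$$
A test $f$ of $x_{\le t}$ therefore gives the equation $v(f)=B_tu_t(f)$, where $u_t(f)=\sum_xf(x)e_t(x)$ can also be estimated. Appendix A verifies these statements.

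Fix a reference law $q$ on $\{0,1\}^d$ with positive, computable conditional probabilities, and a small $\tau>0$. We estimate $\Phi/q$ as follows. Start with an empty list of tests for each $t$, and repeat three steps.

**Step 1 (Regression).** Let $U_t$ and $V_t$ have the columns $u_t(f)$ and $v(f)$, for $f$ in the $t$-th list. Estimate all of them and $\Phi_0$ in a common frame, and set
$$\hat S_t=\tau^2I+\hat U_t\hat U_t^{\mathrm T},\qquad \hat B_t=\hat V_t\hat U_t^{\mathrm T}\hat S_t^{-1},\qquad P_t=\tau\hat S_t^{-1/2}.$$
The matrix $P_t$ is small in the directions where $B_t$ is well estimated.

**Step 2 (Least squares along an observation).** For $z\in\{0,1\}^d$ and $s=(s_0,\dots,s_d)\in(\mathbb R^K)^{d+1}$, let
$$w_t(s)=\frac{g_t(z_{\le t})\otimes s_{t-1}}{q(z_t\mid z_{<t})},\qquad \mathcal R_z(s)=\Big(s_0-\hat\Phi_0;\ \{P_tw_t(s)\}_{t\le d};\ \{s_t-\hat B_tw_t(s)\}_{t\le d}\Big).\tag{2.5}$$
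The map $\mathcal R_z$ is affine and injective. Let $\hat s(z)$ minimize $\|\mathcal R_z(s)\|$. Let $\xi(z)=\mathcal R_z(\hat s)/\|\mathcal R_z(\hat s)\|$, with $0/0=0$, and write its blocks as $(\xi_0;\{\xi_t\};\{\xi_t'\})$.

**Step 3 (New tests).** For each coordinate of $\xi_t$ and of $\xi_t'$, add this test to the $t$-th list: given $x_{\le t}$, complete it to a string $z$ by sampling from $q$, and return that coordinate at $z$.

After $J$ rounds, choose one round uniformly at random and return its $\hat\Phi_0$ and its map $z\mapsto\hat s_d(z)$. A test uses only $q$ and the stored matrices of its own round. It never calls an earlier test, so its cost does not grow with the number of rounds.

The reference law is built one coordinate at a time. Given $q$ on $\{0,1\}^{t-1}$, append a fair bit and run the procedure on strings of length $t$. For a small $\theta>0$, extend $q$ by
$$q(b\mid x)\propto\hat\ell(x,b)=\max\{0,\langle\hat\Phi_0,\hat s_t(x,b)\rangle\}+\theta^2,\qquad b=0,1.\tag{2.6}$$

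### 2.3 Theoretical properties

We count real arithmetic operations, including standard matrix decompositions, elementary functions, random draws and evaluations of $G_t$. The number $K$ and the bounds in the assumptions are known. All polynomials have absolute degree, and $\varepsilon,\delta\in(0,1/2)$.

**Theorem 2.1.** *Assume* (L) *or* (G)*, and $Q\succeq\lambda I$. There is an algorithm whose running time, number of pair queries and inverse tolerance are polynomial in $d,m,K,\Lambda,1/\lambda,1/\varepsilon,1/\delta$, and which outputs the following with probability at least $1-\delta$:*

(a) *a polynomial-time sampler for a law $q$ with $\mathrm{TV}(q,p)\le\varepsilon$;*

(b) *a polynomial-time, possibly randomized, map $\psi$ into $\mathbb R^K$ such that*
$$\mathrm E\min\{1,\|\psi(X)-\psi^*(X)\|\}\le\varepsilon,\qquad \psi^*(x)=H\Big(\frac{\mathrm P(Y=k\mid X=x)}{\sqrt{\omega_k}}\Big)_{k\le K},$$
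*for some matrix $H$ with singular values in $[\sqrt\lambda,1]$.*

*In particular, polynomially many independent pairs suffice.*

The classes may overlap arbitrarily, their laws may be linearly dependent, and their weights may be arbitrarily small. For a network we use the following conditions, where $\nu\in(0,1/K]$ may depend on $n$.

(C1) $\min_k\alpha_k\ge\nu$.

(C2) The smallest singular value of $C$ is at least $\nu$.

(C3) $\|\sum_kc_kp_k\|_{L^1}\ge\nu\|c\|$ for all $c\in\mathbb R^K$.

Some condition like (C2) is needed, since links with constant $\pi$ carry no information. Condition (C3) is used only to identify individual classes. For $K\ge2$ it holds whenever some classifier has error at most $1/4$ in every class, by diagonal dominance of its confusion matrix.

**Theorem 2.2.** *Assume* (2.1)*, either* (L) *or* (G)*, and* (C1)–(C2)*. There is a number $n_*$, polynomial in $d,m,\Lambda,1/\nu,1/\varepsilon,1/\delta$, such that if $\min\{n,n^3\rho^2\}\ge n_*$, each of the following can be done in time polynomial in $n$, with probability at least $1-\delta$.*

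(i) *Without labels, construct a sampler within total variation $\varepsilon$ of $\sum_k\alpha_kp_k$.*

(ii) *From the labels of $\mathrm{poly}(1/\nu,1/\varepsilon,1/\delta)$ nodes fixed in advance, construct a classifier whose error is within $\varepsilon$ of the Bayes error for predicting $Y$ from $X$. The number of labels does not depend on $d$, $m$ or $\Lambda$.*

(iii) *If* (C3) *also holds, construct without labels estimates which, after a permutation of the classes, satisfy for all $k,l$*
$$|\hat\alpha_k-\alpha_k|\le\varepsilon,\qquad \mathrm{TV}(\hat p_k,p_k)\le\varepsilon,\qquad|\hat\pi_{kl}-\pi_{kl}|\le\varepsilon\rho .$$

*If $(C+C^{\mathrm T})/2\succeq\nu I$, then* (i) *and* (ii) *need only $\min\{n,n^2\rho\}\ge n_*$.*

**Remark 2.1.** Let $\rho\propto n^{-\gamma}$, as in [16]. The theorem covers every $\gamma<3/2$, with $d$, $K$ and the other size parameters growing as sufficiently small powers of $n$. In the positive definite case, (i) and (ii) cover every $\gamma<2$. For $\gamma>2$ there is no link at all with probability tending to one.

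**Remark 2.2.** Part (iii) estimates every ingredient of the network-based Bayes rule. Also, a new node has no links with probability at least $1-2n\rho$. Its Bayes error given the whole labeled network is therefore within $2n\rho$ of the Bayes error in (ii). For $1<\gamma<3/2$, the label-free rule $\arg\max_k\hat\alpha_k\hat p_k(x)$ thus asymptotically matches the fully supervised rule, up to the names of the classes.

## 3 Examples

The following examples compare the theorems with what is possible without links. The polynomial degrees in our proofs are large, and we report no numerical experiments.

### 3.1 Bayesian network classifiers

Suppose that in each class, each coordinate depends on at most $\Delta$ earlier coordinates. Let $G_t$ list the characters $\chi_S(x)=(-1)^{\sum_{j\in S}x_j}$ with $S\subset\{1,\dots,t-1\}$ and $|S|\le\Delta$, padded with zeros to length $m=(d+1)^\Delta$ and divided by $\sqrt m$. By Parseval's identity, (L) holds with $\Lambda=\sqrt m$.

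For fixed $\Delta$, the theorems therefore cover naive Bayes, inhomogeneous Markov chains, and the classifiers of [12, 24] with a known topological order. The parent sets are unknown and may differ between classes. Conditional probabilities may equal 0 or 1, and no mixing condition is imposed.

The standard parity example (see [6]) shows what the links contribute. Let $K=2^{s-1}$ equally likely classes fix a hidden set $S$ of $s$ coordinates to its even patterns, with all other coordinates uniform. The mixture has density $1+\chi_S$ relative to the uniform law. By Parseval's identity, a bounded query with tolerance $\tau$ distinguishes at most $\tau^{-2}$ of these mixtures from the uniform law. A statistical query learner without links therefore needs order $\tau^2\binom ds$ queries. This is superpolynomial for $s\asymp\log d$ and inverse-polynomial $\tau$. With $C=(I+\mathbf 1\mathbf 1^{\mathrm T})/2$, Conditions (C1)–(C3) hold for $\nu=1/K$.

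### 3.2 Quadratic discriminant analysis

Under (G), the Bayes rule is a quadratic discriminant. For $d$ at least a polynomial in $K$, a statistical query algorithm that learns mixtures of $K$ Gaussians to constant accuracy needs either $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(K)}$ (see [8]). The hard instances there satisfy (G) with $\Lambda=\mathrm{poly}(K)$. By Theorem 2.1, a second observation from the same class reduces the cost to a polynomial in $d$ and $K$. The same is true for every Gaussian mixture with polynomially bounded $\Lambda$.

## 4 Concluding remarks

Under the conditions above, links that are independent of the predictors given the labels remove the computational obstacle to fitting a mixture. They do so even when almost every node is isolated.

Three questions remain open. First, (L) requires a known order common to all classes, so it does not cover trees with unknown, class-specific orders. Second, the cost under (G) is polynomial in $\Lambda$, and one would like it to be polynomial in $\log\Lambda$. Third, we have kept the assumption of [16] that links do not depend directly on the predictors.

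## Appendix A Derivation of (2.3) and (2.4)

Let $A=Q^{1/2}$, whose singular values lie in $[\sqrt\lambda,1]$. The unit vector $\sqrt\omega=(\sqrt{\omega_k})_k$ is fixed by $Q$, and hence by $A$. So $\Phi_0=\sqrt\omega$ and $\langle\Phi_0,\Phi(x)\rangle=p(x)$. Writing $\mathrm E_k$ for expectation under $p_k$, we have $v(f)=A(\sqrt{\omega_k}\,\mathrm E_kf)_k$. Therefore $\langle v(f),v(f')\rangle=\sum_{k,l}N_{kl}\,\mathrm E_kf\,\mathrm E_lf'$, which proves (2.3). Summing over prefixes of a fixed length gives
$$\sum_x\|\Phi(x)\|\le\sum_k\sqrt{\omega_k}\le\sqrt K,\qquad\|u_t(f)\|\le2\sqrt K.\tag{A.1}$$

By (2.2), $p_k(x_t\mid x_{<t})=\langle b_{kt},g_t\rangle$, where $b_{kt}=\sqrt2(1,\beta_{kt})$ has norm at most $2\Lambda$. Define $(\mathcal B_tw)_k=\sum_jb_{ktj}w_{jk}$ for $w\in\mathbb R^{m+1}\otimes\mathbb R^K$, and put $B_t=A\mathcal B_t(I\otimes A^{-1})$. Then
$$B_t(g_t\otimes s)=A\,\mathrm{diag}\{p_k(x_t\mid x_{<t})\}A^{-1}s,\qquad\|B_t\|\le2\Lambda/\sqrt\lambda,\tag{A.2}$$
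which proves (2.4). The $j$-th block of $u_t(f)$ is $2v(f_j)$, where the test $f_j$ draws a fair bit $b$ and returns $f(x_{<t},b)g_{tj}(x_{<t},b)$.

It remains to recover vectors from inner products. Let $V$ have the columns $v(f)$ for $n_1$ tests, and let $\Gamma=V^{\mathrm T}V$. Estimate $\Gamma$ symmetrically with entrywise tolerance $\tau_0$. Let $\tilde\Gamma=\hat V^{\mathrm T}\hat V$, with $\hat V\in\mathbb R^{K\times n_1}$, be a nearest positive semidefinite matrix of rank at most $K$ in Frobenius norm. Then $\|\tilde\Gamma-\Gamma\|_F\le2n_1\tau_0$.

Write $\|\cdot\|_*$ for the trace norm. Polar decomposition gives $\|V\hat V^{\mathrm T}\|_*=\|\Gamma^{1/2}\tilde\Gamma^{1/2}\|_*\ge\mathrm{tr}(\Gamma^{1/2}\tilde\Gamma^{1/2})$. Minimizing over orthogonal $O$, we get
$$\min_O\|\hat V-OV\|_F^2=\mathrm{tr}\,\Gamma+\mathrm{tr}\,\tilde\Gamma-2\|V\hat V^{\mathrm T}\|_*\le\|\Gamma^{1/2}-\tilde\Gamma^{1/2}\|_F^2\le\|\Gamma-\tilde\Gamma\|_*\le3n_1\sqrt K\tau_0.\tag{A.3}$$
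The second inequality is the Powers–Størmer inequality [22], valid for any two positive semidefinite matrices.

## Appendix B A technical lemma

**Lemma B.1.** *Assume* (L) *and $Q\succeq\lambda I$. Let $q$ be any reference law with positive conditional probabilities, and let $\theta,\delta\in(0,1)$. One can choose $J$, $1/\tau$ and the inverse query tolerance, polynomial in $d,m,K,\Lambda,1/\lambda,1/\theta,1/\delta$ and independent of $q$, so that with probability at least $1-\delta$ the output of Steps* 1–3 *satisfies, for some orthogonal $O$,*
$$\|\hat\Phi_0-O\Phi_0\|\le\frac{\theta^2}{\sqrt K},\qquad \mathrm E_{z\sim q}\Big\|\hat s_d(z)-\frac{O\Phi(z)}{q(z)}\Big\|^{1/2}\le\theta .$$

*Proof.* Put $r=(m+1)K$ and $\kappa=1+2\Lambda/\sqrt\lambda$. By (A.3), we can choose the tolerance so that in every round $\hat U_t$, $\hat V_t$ and $\hat\Phi_0$ have errors at most $\tau/\kappa$ in that round's frame.

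**Step 1 (Few rounds are bad).** Let $S_t=\tau^2I+U_tU_t^{\mathrm T}$ at the start of a round. Call the round *bad* if some test $f$ added to some list $t$ has $u_t(f)^{\mathrm T}S_t^{-1}u_t(f)>1$. This property, like $\det S_t$, does not depend on the frame.

In a bad round one of the determinants $\det S_t$ at least doubles, and none ever decreases. Each round adds $r+K\le2r$ tests to each list. By (A.1) and the arithmetic-geometric mean inequality,
$$\tau^{2r}\le\det S_t\le(\tau^2+8KJ)^r$$
throughout. There are therefore at most $dr\log_2(1+8KJ/\tau^2)$ bad rounds. Choose $J$ so that this is at most $\delta J$.

Now fix a round that is not bad. Replacing $A$ by $OA$ changes none of the bounds in Appendix A, so we may suppose that $O=I$.

**Step 2 (The regression error).** By the definition of $\hat B_t$,
$$B_t-\hat B_t=M_tP_t,\qquad M_t=\tau B_t\hat S_t^{-1/2}+\tau^{-1}(B_t\hat U_t-\hat V_t)\hat U_t^{\mathrm T}\hat S_t^{-1/2}.\tag{B.1}$$
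Since $V_t=B_tU_t$, we have $\|B_t\hat U_t-\hat V_t\|\le\tau$. Both $\tau\hat S_t^{-1/2}$ and $\hat U_t^{\mathrm T}\hat S_t^{-1/2}$ are contractions, so $\|M_t\|\le\kappa$.

Also $U_tU_t^{\mathrm T}\preceq2\hat U_t\hat U_t^{\mathrm T}+2\tau^2I$, whence $S_t\preceq3\hat S_t$. Every test added to the $t$-th list in this round thus satisfies
$$\|P_tu_t(f)\|\le2\tau.\tag{B.2}$$

**Step 3 (The residual is small on average).** Consider the true trajectory $s_t^*=\Phi(z_{\le t})/q(z_{\le t})$. It has $w_t(s^*)=e_t(z_{\le t})/q(z_{\le t})$ and $s_t^*=B_tw_t(s^*)$. By (B.1),
$$\mathcal R_z(s^*)=\Big(\Phi_0-\hat\Phi_0;\ \Big\{\frac{P_te_t}{q(z_{\le t})}\Big\}_t;\ \Big\{\frac{M_tP_te_t}{q(z_{\le t})}\Big\}_t\Big).$$
The normal equations say that $\mathcal R_z(\hat s)$ is orthogonal to $\mathcal R_z(s^*)-\mathcal R_z(\hat s)$. Consequently
$$\|\mathcal R_z(\hat s)\|=\langle\xi(z),\mathcal R_z(s^*)\rangle.$$
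The tests added in this round have the means $f_{ti}(x)=\mathrm E_q(\xi_{ti}\mid z_{\le t}=x)$ and $f'_{ti}(x)=\mathrm E_q(\xi'_{ti}\mid z_{\le t}=x)$. When we take expectations under $q$, the factors $q(z_{\le t})$ cancel. By (B.2),
$$\begin{aligned}\mathrm E_q\|\mathcal R_z(\hat s)\|&\le\tau+\sum_{t=1}^d\Big[\sum_{i=1}^r\{P_tu_t(f_{ti})\}_i+\sum_{i=1}^K\{M_tP_tu_t(f'_{ti})\}_i\Big]\\&\le\tau+2\tau d(r+\kappa K)\le5\tau dr\kappa.\end{aligned}\tag{B.3}$$

**Step 4 (The error propagates through the true recursion).** Let $\zeta_0=\hat s_0-\Phi_0$, and for $t\ge1$ let
$$\zeta_t=\hat s_t-B_tw_t(\hat s)=\{\hat s_t-\hat B_tw_t(\hat s)\}-M_tP_tw_t(\hat s).$$
Each $\zeta_t$ has norm at most $2\kappa(\|\mathcal R_z(\hat s)\|+\tau)$. Subtracting the recursion for $s^*$ and using (A.2), we obtain
$$\hat s_d-s_d^*=\sum_{t=0}^dA\,\mathrm{diag}\{W_{kt}\}A^{-1}\zeta_t,\qquad W_{kt}=\prod_{j>t}\frac{p_k(z_j\mid z_{<j})}{q(z_j\mid z_{<j})}.$$
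Each $W_{kt}$ is nonnegative and has mean one under $q$. By the Cauchy–Schwarz inequality and (B.3),
$$\big(\mathrm E_q\|\hat s_d-s_d^*\|^{1/2}\big)^2\le\frac{2\kappa}{\sqrt\lambda}\,\mathrm E_q\big(\|\mathcal R_z(\hat s)\|+\tau\big)\,\mathrm E_q\sum_{k,t}W_{kt}\le\frac{12\kappa^2d(d+1)rK}{\sqrt\lambda}\,\tau .$$
Choose $\tau$ to make the right side equal to $\theta^2$. Then also $\tau\le\theta^2/\sqrt K$. □

## Appendix C Proof of Theorem 2.1 under (L)

We apply Lemma B.1 a total of $d+1$ times, each with failure probability $\delta/(d+1)$.

**Step 1 (The density).** Let $q$ be the law already built on $\{0,1\}^{t-1}$. Put $\tilde q(x,b)=q(x)/2$ and $\ell=p/\tilde q$. By (2.3) and (2.6),
$$|\hat\ell-\ell|\le2\|\hat s_t-O\Phi/\tilde q\|+\theta^2K^{-1/2}\|\Phi\|/\tilde q+\theta^2 .$$
Lemma B.1 and (A.1) give $\mathrm E_{\tilde q}|\hat\ell-\ell|^{1/2}\le4\theta$. Hence $\Delta(x)=\sum_b|\hat\ell(x,b)-\ell(x,b)|$ satisfies $\mathrm E_q\Delta^{1/2}\le8\theta$.

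Since $\sum_b\ell(x,b)=2p(x)/q(x)$, normalization gives, when $p(x)>0$,
$$\mathrm{TV}\{q(\cdot\mid x),p(\cdot\mid x)\}\le\min\Big\{1,\frac{\Delta(x)q(x)}{2p(x)}\Big\}.$$
Couple the two prefixes maximally, and then couple the next bits. The new coordinate increases the total variation distance by at most
$$\sum_x\min\{p(x),q(x)\}\,\mathrm{TV}\{q(\cdot\mid x),p(\cdot\mid x)\}\le\mathrm E_q\min\{1,\Delta\}\le8\theta .$$
This increment does not depend on the earlier error. The final law therefore satisfies $\mathrm{TV}(q,p)\le8d\theta$.

All conditional probabilities along one string are obtained in order by solving at most $2d$ least squares problems. Thus $q$, and every test used above, can be evaluated or sampled in polynomial time.

**Step 2 (The posterior).** Apply the lemma to the final $q$, and put $\psi=\hat s_d$ and $H=OA$. Then $\psi^*=O\Phi/p$. Using $\min\{1,u\}\le\sqrt u$ and $\min\{p,q\}\le\sqrt{pq}$, we get
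$$\begin{aligned}\mathrm E_p\min\{1,\|\psi-\psi^*\|\}&\le8d\theta+\theta+\sum_{x:\,p(x)>0}\min\{p,q\}\Big(\frac{\|\Phi\|\,|p-q|}{pq}\Big)^{1/2}\\&\le9d\theta+(16\sqrt K\,d\theta)^{1/2}.\end{aligned}$$
The last step uses the Cauchy–Schwarz inequality and (A.1). An inverse-polynomial $\theta$ proves (a) and (b). With independent pairs, each query is answered by a mean over a fresh batch, using Hoeffding's inequality. □

## Appendix D Proof of Theorem 2.1 under (G)

We reveal $X$ through many weak binary measurements, a discrete form of stochastic localization (see [10]).

By Appendix C there is an absolute integer $c$ with the following property. For strings of length $T$, with $m'$ features and coefficient bound $\Lambda'$, the tolerance
$$\tau_0=\{Tm'\Lambda'K/(\lambda\varepsilon\delta)\}^{-c}$$
suffices for accuracy $\varepsilon/4$. Fix $D=2c+3$. All implied constants below are absolute. For an inverse-polynomial $\varepsilon_0\in(0,1)$ and a large constant $C_0$, put
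$$L=81\Lambda d^2/\varepsilon_0^4,\qquad\sigma=\varepsilon_0/(3\sqrt{\Lambda d}),\qquad R=C_0\{dK\Lambda L/(\lambda\varepsilon\delta)\}^4.$$
Take $h\asymp R^{-c'}$ with $L/h^2$ an integer, where $c'$ is a large constant.

**Step 1 (Encoding and decoding).** For each coordinate $i$ in turn, draw $L/h^2$ signs, independently given $X$, with mean $\tanh(hX_i)$. This gives a string $Z$ of $T=dL/h^2$ bits. At any stage, let $y_i$ be $h$ times the sum of the signs drawn so far for coordinate $i$.

Decode the full string as $\tilde X=y/L+\sigma\xi$, with $\xi$ standard normal. The variance and bias of $y/L$ give
$$\mathrm E_k\|y/L-X\|\le\sqrt{d/L}+h^2\mathrm E_k\|X\|^3\le2\sigma\varepsilon_0/3 .$$
Translating $N(\mu,\Sigma)$ by $u$ changes it by at most $\|\Sigma^{-1/2}u\|$ in total variation. Hence, in each class, the law of $\tilde X$ is within $2\varepsilon_0/3$ of that of $X+\sigma\xi$. The latter is within $\sigma\sqrt{\Lambda d}=\varepsilon_0/3$ of $p_k$.

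**Step 2 (The conditional probabilities are nearly polynomial).** Fix a class $k$ and a stage, and suppose that the next sign belongs to coordinate $i$. Let $\ell_j\le L$ be $h^2$ times the number of signs seen for coordinate $j$. Define
$$F_z(x)=\exp\Big[\sum_j\ell_j\{x_j^2/2-z^{-2}\log\cosh(zx_j)\}\Big].$$
The posterior law of $X$ is proportional to $F_h\,d\gamma_y$. Here $\gamma_y$ is Gaussian with covariance $\Sigma'=(\Sigma_k^{-1}+\mathrm{diag}\{\ell_j\})^{-1}\preceq\Lambda I$ and mean $\Sigma'(\Sigma_k^{-1}\mu_k+y)$. Integrating a polynomial in $x$ against $\gamma_y$ gives a polynomial in $y$ of no larger degree.

On the ball $\|x\|\le R^2$, the functions $F_z(x)$ and $\tanh(zx_i)F_z(x)$ are analytic and bounded by 2 for complex $|z|\le R^{-5}$. Their values at $z=0$ are 1 and 0. Their coefficients of $z^j$ are polynomials in $x$ of degree at most $2j$. Put $\eta=hR^5$. By Cauchy's estimates, their Taylor polynomials of order $D-1$, evaluated at $z=h$, have error $O(\eta^D)$ on the ball. These polynomials differ there from 1 and 0 by $O(\eta)$.

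Suppose that $\|y\|_\infty\le R$. The mean of $\gamma_y$ then has norm at most $R^2/2$. The two Taylor polynomials are $O(1+\|x\|^{2D})$ everywhere, because they are bounded on the ball and have degree at most $2D$. The complement of the ball therefore contributes $O(e^{-R})$ to their integrals. Once $c'$ is fixed, we take $C_0$ so large that $e^{-R}\le\eta^D$.

Denote the two integrals by $1+\mathcal P_0(y)$ and $\mathcal P_1(y)$. Both $\mathcal P_0$ and $\mathcal P_1$ are $O(\eta)$ on the cube $\|y\|_\infty\le R$. The polynomial
$$\mathcal P=\mathcal P_1\sum_{j<D}(-\mathcal P_0)^j$$
has degree at most $2D^2$ and is bounded by 1 on the cube. There it satisfies
$$\big|\mathcal P(y)-\mathrm E_k\{\tanh(hX_i)\mid\text{past signs},\ \|X\|\le R^2\}\big|=O(\eta^D).$$
Gaussian tail bounds and Hoeffding's inequality show that the events $\|X\|>R^2$ and $\|y\|_\infty>R$ have probability $O(e^{-R})$. Let $\bar y$ be $y$ clipped to the cube. Then $\{1+\mathcal P(\bar y)\}/2$ approximates the conditional probability of a positive sign with expected error $O(\eta^D)$.

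**Step 3 (Reduction to (L)).** Let $\bar p_k$ be the law on strings with these polynomial conditional probabilities. By sequential coupling, it is within $O(T\eta^D)$ of the law of $Z$ in class $k$.

Take as features the $m'\le(d+1)^{2D^2}$ monomials of degree at most $2D^2$ in $\bar y/R$, divided by $\sqrt{m'}$. A polynomial of this degree that is bounded on the unit cube has coefficients $O(1)$, as one sees by restricting it to the variables of each monomial. Thus the laws $\bar p_k$ satisfy (L) with $\Lambda'=O(m')$.

We now have $\tau_0\ge h^{2c}R^{-O(1)}$ and $T\eta^D\le h^{2c+1}R^{O(1)}$, with exponents that do not depend on $c'$. For large $c'$, the distance between $\bar p_k$ and the encoded law is therefore at most $\min\{\tau_0/8,\varepsilon_0\}$. Queries on the encoded pairs with tolerance $\tau_0/2$ are then valid queries for the laws $\bar p_k$ with tolerance $\tau_0$.

Run the algorithm of Appendix C and decode its samples. The total variation error is at most $\varepsilon/4+2\varepsilon_0$, which proves (a).

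**Step 4 (The posterior).** Let $\varphi(X)$ and $\varphi(Z)$ be the posterior vectors of $Y$. Let $\mathrm{Br}(\cdot)$ be the least mean squared error for predicting the indicator vector of $Y$. This loss lies in $[0,2]$, and $Y\to X\to Z\to\tilde X$ is a Markov chain. By Step 1,
$$\mathrm E\|\varphi(X)-\varphi(Z)\|^2=\mathrm{Br}(Z)-\mathrm{Br}(X)\le\mathrm{Br}(\tilde X)-\mathrm{Br}(X)\le2\varepsilon_0 .$$
Changing a joint law by $\varepsilon_0$ in total variation changes its posterior by at most $4\varepsilon_0$ in mean $\ell^1$ distance. Couple $Z$ with $\bar Z\sim\bar p_Y$ so that they agree with probability at least $1-\varepsilon_0$, and let $\bar\varphi(\bar Z)$ be the posterior given $\bar Z$. Both $\varphi_k(X)$ and $\bar\varphi_k(\bar Z)$ have mean $\omega_k$, so
$$\omega_k^{-1/2}\,\mathrm E|\varphi_k(X)-\bar\varphi_k(\bar Z)|\le\omega_k^{-1/2}\min\{2\omega_k,O(\varepsilon_0^{1/2})\}=O(\varepsilon_0^{1/4}).$$
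The map from Appendix C, composed with the encoder, thus has error at most $\varepsilon/4+O(K\varepsilon_0^{1/4})$ in (b). Take $\varepsilon_0$ to be a small multiple of $(\varepsilon/K)^4$. □

## Appendix E Proof of Theorem 2.2

Put $D_\alpha=\mathrm{diag}(\alpha)$ and $\lambda=\nu^5$, and recall that $K\le1/\nu$.

**Step 1 (Pairs from the network).** Condition on nodes 1 and 2 both following node 3. The labels of the two followers have the joint matrix
$$N=D_\alpha CD_\alpha C^{\mathrm T}D_\alpha/Z_2,\qquad Z_2=\sum_k\alpha_k(C^{\mathrm T}\alpha)_k^2 .$$
Each column of $C$ is nonnegative and has norm at least $\nu$. Hence $\nu^2\le(C^{\mathrm T}\alpha)_k\le1$ and $\nu^4\le Z_2\le1$. It follows that $N\succeq\lambda I$, $\omega_k\ge N_{kk}\ge\lambda$ and $Q\succeq\lambda I$. By (2.1), $(X_1,X_2)$ is a pair in the sense of Subsection 2.1.

To estimate the conditional mean of a function $F(X_1,X_2,X_3)$ bounded by 1, take three fresh disjoint groups $I_1,I_2,I_3$ of $n_0$ nodes. Any randomness in the tests is attached to the nodes. Form
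$$T(F)=\sum_{i\in I_1,\,j\in I_2,\,s\in I_3}a_{is}a_{js}F(X_i,X_j,X_s).$$
Its expectation is $n_0^3\rho^2Z_2$ times the required mean. Terms without a common node are independent. Two other terms that involve $e$ distinct links have covariance at most $2\rho^e$ in absolute value. Counting the cases $e=4,3,2$ gives
$$\frac{\mathrm{var}\,T(F)}{(n_0^3\rho^2)^2}\le\frac{2(3n_0^5\rho^4+2n_0^4\rho^3+n_0^3\rho^2)}{n_0^6\rho^4}\le\frac8{n_0}+\frac4{n_0^3\rho^2}.$$
Only polynomially many queries are made, so $n_0$ can be $n$ divided by a polynomial in the parameters. By Chebyshev's inequality, $T(F)/T(1)$ answers all of them with the required tolerance and confidence when $\min\{n,n^3\rho^2\}\ge n_*$.

In the same way, $n_0^{-2}\sum_{i\in I_1,j\in I_2}a_{ij}F(X_i,X_j)$ estimates $\mathrm E\{a_{12}F(X_1,X_2)\}$ with variance at most $\rho^2\{4/n_0+2/(n_0^2\rho)\}$. The size condition above also controls this variance, because $n^2\rho=(n\cdot n^3\rho^2)^{1/2}$.

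If $(C+C^{\mathrm T})/2\succeq\nu I$, we may instead use the two ends of a link in random order. Then
$$N=\frac{D_\alpha(C+C^{\mathrm T})D_\alpha}{2\alpha^{\mathrm T}C\alpha}\succeq\lambda I,\qquad\alpha^{\mathrm T}C\alpha\ge\nu^2,$$
and only $\min\{n,n^2\rho\}\ge n_*$ is needed.

**Step 2 (Parts (i) and (ii)).** Apply Theorem 2.1 with an inverse-polynomial accuracy $\varepsilon_1$. Since $\|\psi^*\|\le\lambda^{-1/2}$, we may project $\psi$ onto the ball of that radius. Then $\mathrm E_p\|\psi-\psi^*\|^2\le4\varepsilon_1/\lambda$. For $\|c\|\le1$,
$$h_c=\sum_kc_kp_k/p=\langle\vartheta_c,\psi^*\rangle,\qquad\vartheta_c=H^{-\mathrm T}(c_k/\sqrt{\omega_k})_k,\qquad\|\vartheta_c\|\le1/\lambda .$$
Let $U$ have the columns $\mathrm E_k\psi$, and let $\Sigma=\mathrm E_p\psi\psi^{\mathrm T}$. Up to a constant, $\mathrm E_p(\langle\vartheta,\psi\rangle-h_c)^2$ equals $\vartheta^{\mathrm T}\Sigma\vartheta-2\langle\vartheta,Uc\rangle$. Minimize this over $\|\vartheta\|\le1/\lambda$, using estimates of $\Sigma$ (positive semidefinite) and $Uc$ with errors at most $\varepsilon_1$. The minimizer satisfies
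$$\mathrm E_p(\langle\hat\vartheta_c,\psi\rangle-h_c)^2\le10\varepsilon_1/\lambda^3.\tag{E.1}$$

For (i), take $c=\alpha$. Then $Uc$ is the mean of $\psi$ over unlabeled nodes. Draw $x\sim q$ and accept it with probability $\lambda^{3/2}\max\{0,\langle\hat\vartheta_\alpha,\psi(x)\rangle\}$. The accepted measure, multiplied by $\lambda^{-3/2}$, is within $2\lambda^{-3/2}\varepsilon_1+(10\varepsilon_1/\lambda^3)^{1/2}$ of $\sum_k\alpha_kp_k$ in $L^1$. For small $\varepsilon_1$, the acceptance probability is at least $\lambda^{3/2}/2$, and (i) follows.

For (ii), let $c(k)$ have $k$-th entry $\alpha_k$ and all other entries zero. Then $Uc(k)=\mathrm E\{I(Y_i=k)\psi(X_i)\}$. Keep the labeled nodes out of Step 1. With $n_L$ of them, the $K$ sample means have total mean squared error at most $1/(\lambda n_L)$. The rule $\arg\max_k\langle\hat\vartheta_{c(k)},\psi(x)\rangle$ has excess error at most
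$$\sum_k\mathrm E_p|\langle\hat\vartheta_{c(k)},\psi\rangle-h_{c(k)}|\le K(10\varepsilon_1/\lambda^3)^{1/2}.$$
So $\varepsilon_1=\lambda^3\nu^2\varepsilon^2/10$ and $n_L=O\{1/(\lambda\varepsilon_1^2\delta)\}$ suffice.

**Step 3 (Separating the classes).** Assume (C3), and let $U^*$ have the columns $\mathrm E_k\psi^*$. For a unit vector $c$,
$$\langle\vartheta_c,U^*c\rangle=\mathrm E_ph_c^2\ge\Big\|\sum_kc_kp_k\Big\|_{L^1}^2\ge\nu^2 .$$
Thus $\sigma_{\min}(U^*)\ge\lambda\nu^2$. Since $p_k\le p/\lambda$, a small inverse-polynomial $\varepsilon_1$ ensures $\sigma_{\min}(U)\ge\lambda\nu^2/2$.

We recover $U$ by the simultaneous diagonalization of [2, 17]. Condition again on nodes 1 and 2 following node 3. The probability $w_k$ that $Y_3=k$ is at least $\nu^5$. Given $Y_3=k$, the three predictors are independent. The common mean $b_k$ of $\psi(X_1)$ and $\psi(X_2)$ is the $k$-th column of $UD_\alpha C$ divided by $(C^{\mathrm T}\alpha)_k$. Step 1 estimates
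$$\Gamma=\mathrm E\,\psi(X_1)\psi(X_2)^{\mathrm T}=\sum_kw_kb_kb_k^{\mathrm T},\qquad\Gamma_j=\mathrm E\,\psi_j(X_3)\psi(X_1)\psi(X_2)^{\mathrm T}=\sum_kw_kU_{jk}b_kb_k^{\mathrm T}.$$
We have $\Gamma\succeq\nu^9\sigma_{\min}(U)^2I$. The vectors $o_k=\sqrt{w_k}\,\Gamma^{-1/2}b_k$ are orthonormal, and
$$\Gamma^{-1/2}\Gamma_j\Gamma^{-1/2}=\sum_kU_{jk}o_ko_k^{\mathrm T}.$$
The columns of $U$ are at least $\sigma_{\min}(U)$ apart. A combination of these matrices with independent standard normal coefficients therefore has all eigenvalue gaps at least $\delta\sigma_{\min}(U)/(4K^2)$, with probability at least $1-\delta/4$. Its eigenvectors are the $\pm o_k$, and $U_{jk}=o_k^{\mathrm T}\Gamma^{-1/2}\Gamma_j\Gamma^{-1/2}o_k$.

All norms, inverse singular values and inverse gaps here are polynomially bounded, with the required probability. By the Davis–Kahan perturbation bound, $U$ is recovered up to column order, to any prescribed inverse-polynomial accuracy.

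**Step 4 (Part (iii)).** For every test $f$, the unconditional moments satisfy
$$\mathrm E\,\psi(X_1)=U\alpha,\qquad\mathrm E\{a_{12}\psi(X_1)\psi(X_2)^{\mathrm T}\}=UD_\alpha\pi D_\alpha U^{\mathrm T},$$
$$\mathrm E\{a_{12}f(X_1)\psi(X_2)\}=UD_\alpha\pi^{\mathrm T}D_\alpha(\mathrm E_kf)_{k\le K}.$$
By Step 1, the link moments are available with error $\rho$ times any inverse polynomial. The first two identities give $\hat\alpha$ and $\hat\pi$. By (C1) and (C2), the third then gives each class mean $\mathrm E_kf$ to any inverse-polynomial accuracy.

Under (L), use these means to minimize $\mathrm E_k\{x_t-\langle\beta,G_t\rangle\}^2$ over $\|\beta\|\le\Lambda$, to within $(\varepsilon/d)^2$, and clip the fitted probabilities to $[0,1]$. Each has mean error at most $\varepsilon/d$ under $p_k$. Sequential coupling gives $\mathrm{TV}(\hat p_k,p_k)\le\varepsilon$.

Under (G), use the first and second moments of $X$, clipped at a polynomial radius. They give $\mu_k$ and $\Sigma_k$ to any inverse-polynomial accuracy. Since $\Sigma_k\succeq\Lambda^{-1}I$, the Gaussian Kullback–Leibler formula and Pinsker's inequality give the same conclusion. □
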